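\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\def\R{\mathbb R}\def\C{\mathbb C}\def\Z{\mathbb Z}\def\W{\mathbb W}
\def\St{\mathbb S}\def\E{\mathbb E}\def\Prob{\mathbb P}\def\cP{\mathcal P}
\def\ii{\mathrm i}\def\rd{\mathrm d}\def\m{\mathrm m}\def\ep{\varepsilon}
\def\Im{\operatorname{Im}}\def\Re{\operatorname{Re}}\def\sgn{\operatorname{sgn}}
\allowdisplaybreaks

\title{Elliptic Free Convolution and Tensor Products\\ for Affine Lie Algebras of Type A}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct an elliptic analogue of free convolution. It is linearized by the inverse of a Cauchy transform built from a theta function, it has analytic subordination, and it combines the real periods of the theta functions additively. We prove that it governs the tensor product of two integrable highest weight representations of $\widehat{\mathfrak{sl}}_N$ as $N\to\infty$. The components are weighted by their principal $q$-dimensions, and the two levels and $1/|\log q|$ are of the same order, at least of order $N$. If the rescaled highest weights of the factors converge, then the highest weight of a random component obeys a law of large numbers. Its trigonometric linear statistics obey a central limit theorem, with a covariance given by four theta functions. We prove the same two limit theorems for the sum of two independent Brownian connections on the circle conditioned on their spectra, and for an elliptic Dyson model with $\beta=2$ at a fixed time, whose limit solves the complex Burgers equation.
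\end{abstract}

\section{Introduction and results}

\subsection{Elliptic transformations of measures}

Free convolution answers three large-$N$ questions. It gives the spectrum of the sum of two independent unitarily invariant matrices \cite{Voi91}. It gives the typical highest weight in a tensor product of representations of ${\rm U}(N)$ \cite{Bia95,CNS}, with a quantized version when the weights are of order $N$ \cite{BG15}. Finally, it solves the complex Burgers equation that describes the hydrodynamic limit of Dyson's Brownian motion model.

Endo, Katori and Sakuma \cite{EKS} studied the third question and its chiral variants. In their second concluding remark they point to the trigonometric \cite{FG} and elliptic versions of the Cauchy transform, and ask whether free probability has corresponding extensions. Up to a change of variables, the trigonometric transform is the one used for free multiplicative convolution on the circle. Here we construct a convolution for the elliptic transform and show that it answers the analogues of all three questions, with ${\rm U}(N)$ replaced by the affine Lie algebra $\widehat{\mathfrak{sl}}_N$. The main result is Theorem~\ref{thm:tensor}.

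For $a>0$ let
\[
\theta_a(z):=2\sinh\frac z2\prod_{m\ge1}\frac{(1-e^{z-ma})(1-e^{-z-ma})}{(1-e^{-ma})^2},\qquad \zeta_a:=\frac{\theta_a'}{\theta_a}.
\]
The function $\theta_a$ is odd, has simple zeros on $a\Z+2\pi\ii\Z$, and satisfies
\begin{equation}\label{eq:quasi}
\theta_a'(0)=1,\qquad\theta_a(z+2\pi\ii)=-\theta_a(z),\qquad\theta_a(z+a)=-e^{z+a/2}\theta_a(z).
\end{equation}
The kernel $\zeta_a$ differs from the Weierstrass zeta function of this lattice by a linear function.

Let $\cP_a$ be the set of probability measures on $\R$ supported in some closed interval of length $a$. For $\kappa\ge0$ let $\cP_{a,\kappa}$ consist of those $\mu\in\cP_a$ with $\kappa\mu(\rd x)\le\rd x$, so that $\cP_{a,0}=\cP_a$. The period $a$ is always regarded as part of the data of $\mu\in\cP_a$. The \emph{elliptic Cauchy transform} and its shift are
\[
G_\mu(z):=\int\zeta_a(z-x)\,\mu(\rd x),\quad 0<\Im z<2\pi,\qquad H_\mu(w):=G_\mu(w+\pi\ii).
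\]
Thus $H_\mu$ is holomorphic in $\St:=\{|\Im w|<\pi\}$. By Lemma~\ref{lem:H} it restricts to an increasing bijection of $\R$. We call its inverse
\[
R_\mu:=H_\mu^{\langle-1\rangle}\colon\R\to\R,\qquad R_\mu(u+1)=R_\mu(u)+a,
\]
the \emph{elliptic $R$-transform}. The uniform measure $\lambda_a\in\cP_a$ on $[-a/2,a/2]$ has $R_{\lambda_a}(u)=au$, and it plays the part of the semicircle law.

\subsection{Results for the convolution}

\begin{Theorem}\label{thm:conv}
Let $0\le\kappa<\min(a,b)$, $c:=a+b-\kappa$, $\mu\in\cP_{a,\kappa}$ and $\nu\in\cP_{b,\kappa}$.
\begin{enumerate}
\item[$(i)$] There is a unique $\sigma\in\cP_{c,\kappa}$ such that
\begin{equation}\label{eq:R}
R_\sigma(u)=R_\mu(u)+R_\nu(u)-\kappa u,\qquad u\in\R.
\end{equation}
\item[$(ii)$] There are holomorphic maps $\omega_1,\omega_2\colon\St\to\St$ such that
\[
H_\sigma=H_\mu\circ\omega_1=H_\nu\circ\omega_2,\qquad\omega_1(w)+\omega_2(w)=w+\kappa H_\sigma(w).
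\]
\end{enumerate}
\end{Theorem}

We write $\sigma=\mu\boxdot_\kappa\nu$ and call it the \emph{elliptic free convolution}, \emph{quantized} if $\kappa>0$. For fixed $\kappa$ it is commutative and associative. Part $(ii)$ is the counterpart of subordination for the usual free convolutions \cite{BB,Bia98}.

\begin{Remark}
The period has to change. Suppose that an operation on a single space $\cP_a$ satisfied $R_\sigma=R_\mu+R_\nu-K$ for a fixed function $K$. Then $nR_\mu-(n-1)K$ would be increasing for every $n$, so $R_\mu'\ge K'$. Both derivatives have integral $a$ over a period, so $R_\mu'=K'$ for every $\mu$. This is false, as $\delta_0$ and $\lambda_a$ show.
\end{Remark}

\subsection{Results for tensor products and sums of connections}

Put $\rho_j:=j-(N+1)/2$ for $1\le j\le N$, and define the alcove
\[
\W_N(a):=\Big\{x\in\R^N\colon x_1<\dots<x_N<x_1+a,\ \sum_jx_j=0\Big\}.
\]
For $x\in\W_N(a)$ let $\m[x]:=N^{-1}\sum_j\delta_{x_j}\in\cP_a$. All our limit theorems have the following form.

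\begin{Definition}\label{def:limit}
Let $x=x^{(N)}$ be random points of $\W_N(c_N)$, where $c_N\to c>0$. Let $\sigma_N\in\cP_{c_N}$ be deterministic measures of mean zero converging weakly to $\sigma\in\cP_c$. Let $\Gamma$ be a smooth real symmetric function on $(\R/\Z)^2$. We say that $x$ has \emph{limit shape $\sigma$ and Gaussian fluctuations $(\sigma_N,\Gamma)$} if the following hold.
\begin{enumerate}
\item[(a)] For every weak neighborhood $O$ of $\sigma$, we have $N^{-1}\log\Prob(\m[x]\notin O)\to-\infty$.
\item[(b)] For every real trigonometric polynomial $f$ of period $1$, the variable
\[
\sum_{j=1}^Nf(x_j/c_N)-N\int f(y/c_N)\,\sigma_N(\rd y)
\]
converges in law to a centered Gaussian with variance
\[
\int_0^1\!\!\int_0^1g(u)g(v)\,\partial_u\partial_v\Gamma(u,v)\,\rd u\,\rd v,\qquad g(u):=\frac1\pi\Im f\Big(\frac{R_\sigma(u)+\pi\ii}{c}\Big).
\]
\end{enumerate}
\end{Definition}

Set $T_\kappa(u):=\theta_\kappa(\kappa u)/\kappa$ for $\kappa>0$, and $T_0(u):=\sin(\pi u)/\pi$. For $\sigma=\mu\boxdot_\kappa\nu$ define
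\begin{equation}\label{eq:Gamma}
\Gamma^\kappa_{\mu,\nu}(u,v):=\log\frac{\theta_a(R_\mu(u)-R_\mu(v))\,\theta_b(R_\nu(u)-R_\nu(v))}{\theta_c(R_\sigma(u)-R_\sigma(v))\,T_\kappa(u-v)}.
\end{equation}
Each of the four factors has the sign of $\sin\pi(u-v)$ and simple zeros on $u-v\in\Z$. So this function is real analytic and symmetric. It is $1$-periodic in each variable by \eqref{eq:quasi} and \eqref{eq:R}.

Let $\Lambda$ be a dominant integral weight of $\widehat{\mathfrak{sl}}_N$, with level $k=\sum_{j=0}^{N-1}\Lambda(\alpha_j^\vee)$, and let $V(\Lambda)$ be the irreducible representation with this highest weight \cite{Kac}. Fix $q=e^{-\ep}$ with $\ep>0$. We encode $\Lambda$ by the point $x(\Lambda)\in\W_N(\ep(k+N))$ with
\[
x_{j+1}-x_j=\ep\big(\Lambda(\alpha_j^\vee)+1\big),\qquad1\le j<N.
\]
The principal $q$-dimension is $\dim_qV(\Lambda):=\sum_\beta q^{\operatorname{ht}\beta}\dim V(\Lambda)_{\Lambda-\beta}$, where $\operatorname{ht}\beta$ is the sum of the coefficients of $\beta$ in the simple roots. A tensor product $V(\Lambda^1)\otimes V(\Lambda^2)$ is a direct sum of representations $V(\Lambda)$ with finite multiplicities $M_\Lambda$ \cite[\S10.7]{Kac}. We choose a component with probability
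\begin{equation}\label{eq:law}
\Prob(\Lambda):=M_\Lambda\,\frac{q^{\operatorname{ht}(\Lambda^1+\Lambda^2-\Lambda)}\dim_qV(\Lambda)}{\dim_qV(\Lambda^1)\,\dim_qV(\Lambda^2)}.
\end{equation}

\begin{Theorem}\label{thm:tensor}
Let $\ep$ and the dominant integral weights $\Lambda^1,\Lambda^2$, of levels $k_1,k_2$, depend on $N$. Assume that
\[
\kappa_N:=\ep N\to\kappa,\qquad\ep(k_1+N)\to a,\qquad\ep(k_2+N)\to b,\qquad0\le\kappa<a,b<\infty,
\]
and that $\m[x(\Lambda^1)]\to\mu$ and $\m[x(\Lambda^2)]\to\nu$ weakly. Then, under \eqref{eq:law}, $x(\Lambda)$ has limit shape $\mu\boxdot_\kappa\nu$ and Gaussian fluctuations $(\mu_N\boxdot_{\kappa_N}\nu_N,\Gamma^\kappa_{\mu,\nu})$. Here $\mu_N:=\m[x(\Lambda^1)]*\lambda_\ep$ and $\nu_N:=\m[x(\Lambda^2)]*\lambda_\ep$ are obtained by spreading each atom over an interval of length $\ep$.
\end{Theorem}

The case $\kappa>0$ is that of levels proportional to $N$. The case $\kappa=0$ covers every faster rate of growth. No regularity of $\mu$ or $\nu$ is assumed.

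The operation $\boxdot_0$ also has a random matrix model. Let $W(s)$, $0\le s\le1$, be a standard Brownian motion in the traceless Hermitian $N\times N$ matrices, with inner product $\operatorname{tr}(AB)$. Put
\begin{equation}\label{eq:X}
X_a(s):=\sqrt{\frac aN}\,W(s)+\frac{as}N\operatorname{diag}(\rho),\qquad\rd U=\frac{2\pi\ii}a\,U\circ\rd X_a,\quad U(0)=I,
\end{equation}
in the Stratonovich sense. Almost surely the eigenvalues of $U(1)\in{\rm SU}(N)$ are $e^{2\pi\ii x_j/a}$ for a unique $x\in\W_N(a)$, which we call the \emph{spectrum} of $X_a$. Formally, the numbers $x_j+a\Z$ are the eigenvalues of the connection $\frac a{2\pi\ii}\frac{\rd}{\rd s}+\dot X_a$ on the circle. If $X_a$ and $X_b$ are independent, then $X_a+X_b$ has the law of $X_{a+b}$ and corresponds to the sum of the two operators.

\begin{Theorem}\label{thm:matrix}
Fix $a,b>0$ and let $X_a,X_b$ be independent. Let $x^1,x^2,x$ be the spectra of $X_a$, $X_b$, $X_a+X_b$, and fix regular conditional laws of $x$ given $(x^1,x^2)$. For each $N$ there is a Lebesgue null set in $\W_N(a)\times\W_N(b)$ such that the following holds. Along any sequence of pairs outside these sets with $\m[x^1]\to\mu$ and $\m[x^2]\to\nu$ weakly, the conditioned point $x$ has limit shape $\mu\boxdot_0\nu$ and Gaussian fluctuations $(\m[x^1]\boxdot_0\m[x^2],\Gamma^0_{\mu,\nu})$.
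\end{Theorem}

\begin{Remark}
The models themselves are known. Measures of the type \eqref{eq:law} were studied in fixed rank by Defosseux \cite{Def16} and by Lecouvey, Lesigne and Peign\'e \cite{LLP}. Wiener measure conditioned on the spectrum is Frenkel's measure on a coadjoint orbit of the loop group \cite{Fre}; see also \cite{Def19,Def20}. We know of no earlier limit theorem for affine tensor products in growing rank. For ${\rm U}(N)$, the counterpart of Theorem~\ref{thm:tensor} is contained in \cite{Bia95,BG15,CNS} for the limit shape and in \cite{BG18} for the fluctuations. Formula \eqref{eq:Gamma} is an elliptic version of the covariance for sums of unitarily invariant matrices \cite{CMSS,PV}.
\end{Remark}

\begin{Remark}
Deriving limit theorems from asymptotics of normalized characters is the method of Bufetov and Gorin \cite{BG15,BG18}. Gorin and Sun \cite{GS}, building on \cite{GP}, obtained a double contour integral for multivariate Bessel functions near $\rho$ and analyzed it by steepest descent. Propositions~\ref{prop:exact} and~\ref{prop:asym} are affine analogues of their results. Those papers then extract moments with differential operators. We instead read the character asymptotics as exponential moments of a primitive of $R_{\m[x]}$, so that only real, well separated saddle points are needed.
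\end{Remark}

\subsection{Applications}

Let $B_1,\dots,B_N$ be independent standard Brownian motions with average $\overline B$. Consider
\begin{equation}\label{eq:SDE}
\rd x_j=\frac{\rd B_j-\rd\overline B}{\sqrt N}+\frac1N\sum_{k\ne j}\zeta_{a+t}(x_j-x_k)\,\rd t,\qquad x(0)\in\W_N(a).
\end{equation}
This is a Brownian motion conditioned to stay in a growing alcove, as in \cite{Def16}. In the variables $x_j/(a+t)$ and the time $1/a-1/(a+t)$ it is, up to scaling, the relative motion in Katori's elliptic Dyson model of type A \cite{Kat}.

\begin{Proposition}\label{prop:Dyson}
Fix $a,t>0$. Let $x(0)\in\W_N(a)$ be deterministic with $\m[x(0)]\to\mu$ weakly. Then $x(t)\in\W_N(a+t)$ almost surely, and $x(t)$ has limit shape $\mu_t:=\mu\boxdot_0\lambda_t$ and Gaussian fluctuations $(\m[x(0)]\boxdot_0\lambda_t,\Gamma_t)$, where
\[
\Gamma_t(u,v)=\log\frac{\theta_a(R_\mu(u)-R_\mu(v))}{\theta_{a+t}(R_{\mu_t}(u)-R_{\mu_t}(v))}+\frac t2(u-v)^2.
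\]
For $0<\Im z<2\pi$ the elliptic Cauchy transforms satisfy
\[
G_{\mu_t}(z)=G_\mu\big(z-tG_{\mu_t}(z)\big),\qquad\partial_tG_{\mu_t}+G_{\mu_t}\partial_zG_{\mu_t}=0.
\]
\end{Proposition}

Thus the Burgers equation and the functional equation of \cite[Proposition 3.1(i)]{EKS} keep their form in the elliptic case, provided that the period grows with time. We end with an explicit example and a degeneration.

\begin{Proposition}\label{prop:ex}\quad
\begin{enumerate}
\item[$(i)$] For $\delta_0\in\cP_a$, the measure $\delta_0\boxdot_0\delta_0$ is supported on $[-a,a]$, with density
\[
\frac1{2\pi}\sum_{m\in\Z}\frac1{\cosh(y/2-ma)}.
\]
\item[$(ii)$] Fix compactly supported probability measures $\mu,\nu$, regarded as elements of $\cP_a,\cP_b$. As $a,b\to\infty$,
\[
\exp_*(\mu\boxdot_0\nu)\longrightarrow(\exp_*\mu)\boxtimes(\exp_*\nu)\boxtimes\mathrm b\quad\text{weakly},\qquad\mathrm b(\rd y):=\frac{1_{(0,\infty)}(y)\,\rd y}{\pi\sqrt y\,(1+y)}.
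\]
\end{enumerate}
\end{Proposition}

The density in $(i)$ is a rescaled Jacobi function $\operatorname{dn}$. By Theorem~\ref{thm:tensor} it is the limit shape for the square $V(k\Lambda_0)\otimes V(k\Lambda_0)$ of the vacuum representation, when $k/N\to\infty$ and $q=e^{-a/k}$. By $(ii)$, the limit of infinite periods is free multiplicative convolution with one additional fixed factor.

Section~\ref{sec:pre} collects properties of the transforms, product formulas for the models, and a criterion for Gaussian limits. Section~\ref{sec:asym} gives the large-rank asymptotics of affine characters and turns them into limit theorems. The results above are proved in Section~\ref{sec:proofs}, and Section~\ref{sec:end} lists questions left open.

\section{Preliminaries}\label{sec:pre}

\subsection{Properties of the transforms}

Write $\St^+:=\{0<\Im w<\pi\}$.

\begin{Lemma}\label{lem:H}
Let $\mu\in\cP_a$. All bounds below are uniform in $\mu$, and in $a$ on compact subsets of $(0,\infty)$.
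\begin{enumerate}
\item[$(i)$] We have $H_\mu(w+a)=H_\mu(w)+1$ and $C^{-1}\le H_\mu'\le C$ on $\R$. Each derivative of $H_\mu$ of positive order is bounded on $|\Im w|\le\pi/2$, and hence so is each such derivative of $R_\mu$ on $\R$. The mean of $\mu$ equals $\int_{-1/2}^{1/2}R_\mu(u)\,\rd u$.
\item[$(ii)$] The map $\mu\mapsto H_\mu$ is a bijection from $\cP_{a,\kappa}$ onto the set of holomorphic functions $H$ on $\St$ that are real on $\R$ and satisfy
\[
H(w+a)=H(w)+1,\qquad\Im H(w)\ge0,\quad\kappa\Im H(w)\le\Im w\quad(w\in\St^+).
\]
If $\kappa<a$, both inequalities are strict, and $\kappa H'<1$ on $\R$.
\item[$(iii)$] Let $\mu_n\in\cP_{a_n}$ with $a_n\to a$. Then $\mu_n\to\mu$ weakly if and only if $R_{\mu_n}\to R_\mu$ locally uniformly.
\item[$(iv)$] For a trigonometric polynomial $f$ of period $1$,
\[
\int f(y/a)\,\mu(\rd y)=\int_0^1f_a^\sharp(R_\mu(u))\,\rd u,\qquad f_a^\sharp(w):=\frac1{2\pi}\int_{-\pi}^\pi f\Big(\frac{w+\ii s}a\Big)\rd s.
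\]
\end{enumerate}
\end{Lemma}

\begin{proof}
Put $F_\mu(y):=\int\big(\lfloor(y-x)/a\rfloor+\frac12\big)\mu(\rd x)$. The map $\mu\mapsto F_\mu$ is a bijection from $\cP_a$ onto the nondecreasing right-continuous functions with $F(y+a)=F(y)+1$. Its inverse takes $F+\frac12$, truncated to $[0,1]$, as the distribution function. The measure $\rd F_\mu$ is the periodization of $\mu$, so $\mu\in\cP_{a,\kappa}$ means $\kappa\,\rd F_\mu\le\rd y$.

Let $\ell(y):=1/(4\cosh^2(y/2))$. This probability density has Fourier transform $\widehat\ell(\tau)=\pi\tau/\sinh\pi\tau\ne0$. Since $\zeta_a(w+\pi\ii)=\frac12\sum_m\tanh\frac{w-ma}2$, summed symmetrically, we have $H_\mu=\ell*F_\mu$ on $\R$, and
\begin{equation}\label{eq:Poisson}
H_\mu'(w)=\int\ell(w-y)\,\rd F_\mu(y),\qquad\Im H_\mu(t+\ii s)=\int\frac{\sin s\ \rd F_\mu(y)}{2(\cosh(t-y)+\cos s)}.
\end{equation}

$(i)$ The bounds follow from the first formula in \eqref{eq:Poisson}. Let $\overline\mu$ be the mean. The periodic function $H_\mu(w)-(w-\overline\mu)/a$ has average zero, because for $\mu=\delta_0$ it is odd. With $w_0=R_\mu(-1/2)$, integration by parts gives $\int_{-1/2}^{1/2}R_\mu=w_0+a/2-\int_{w_0}^{w_0+a}H_\mu=\overline\mu$.

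$(ii)$ For $0<s<\pi$ the second kernel in \eqref{eq:Poisson} is positive and has Lebesgue integral $s$. This gives the inequalities. They are strict, and $\kappa H'<1$, when the positive measure $\rd y-\kappa\,\rd F_\mu$ is nonzero. Injectivity follows from $\widehat\ell\ne0$.

Conversely, expand $H(w)=w/a+\sum_\tau h_\tau e^{\ii\tau w}$, with $\tau\in(2\pi/a)\Z$. The measures
\begin{equation}\label{eq:inversion}
\frac1\pi\Im H(y+\ii s)\,\rd y=\Big(\frac s{\pi a}+\frac\ii\pi\sum_\tau h_\tau\sinh(\tau s)e^{\ii\tau y}\Big)\rd y
\end{equation}
on $\R/a\Z$ are positive, and their Fourier coefficients converge as $s\uparrow\pi$. So they converge to a probability measure $\rd F$ with $\kappa\,\rd F\le\rd y$. Comparing Fourier coefficients gives $\ell*\rd F=H'$. We choose the additive constant in $F$ so that $\ell*F=H$.

$(iii)$ Under either assumption the supports stay bounded; in the second case this is because the means converge. Weak convergence therefore implies locally uniform convergence of $H_{\mu_n}$, and so of $R_{\mu_n}$. The converse follows by compactness and injectivity.

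$(iv)$ If $f(y/a)=e^{\ii\tau y}$, then $f_a^\sharp(w)=e^{\ii\tau w}/\widehat\ell(\tau)$. Substitute $u=H_\mu(w)$ and use \eqref{eq:Poisson}.
\end{proof}

\subsection{From representations and connections to a product formula}

Let $\mathsf Q:=\{m\in\Z^N\colon\sum m_j=0\}$. The affine Weyl group consists of the pairs $(\varpi,m)\in S_N\times\mathsf Q$, acting by $x\mapsto\varpi x+am$, with sign $\sgn\varpi$. For $x\in\C^N$ and $n\in\R^N$, and with $\langle\cdot,\cdot\rangle$ the standard bilinear form, define
\begin{align}
A_a(x;n)&:=\sum_{\varpi,m}\sgn\varpi\,\exp\Big(\langle n,y\rangle-\frac N{2a}\big(\langle y,y\rangle-\langle x,x\rangle\big)\Big)\Big|_{y=\varpi x+am}\label{eq:A}\\
&\phantom{:}=\sum_{\varpi,m}\sgn\varpi\,\exp\Big(\langle\varpi x,n-Nm\rangle-\frac a{2N}\big(|n-Nm|^2-|n|^2\big)\Big).\label{eq:dual}
\end{align}
The function $e^{-N\langle x,x\rangle/2a}A_a(x;n)$ is alternating in $x$ under this group. Macdonald's identity \cite{Mac} states that
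\begin{equation}\label{eq:Mac}
A_a(x;\rho)=C_{N,a}\prod_{j<k}\theta_a(x_k-x_j),\qquad C_{N,a}>0.
\end{equation}
For $x\in\W_N(a)$ and $\kappa\ge0$ put
\[
\Phi_x(n):=\frac{A_a(x;n)}{A_a(x;\rho)},\qquad D_\kappa(n):=\prod_{j<k}\frac{T_\kappa((n_k-n_j)/N)}{T_\kappa((\rho_k-\rho_j)/N)}.
\]
Neither function changes when a constant is added to all the entries of $n$.

\begin{Lemma}\label{lem:product}
Let the entries of $n\in\R^N$ be distinct modulo $N$. Under \eqref{eq:law}, with $x=x(\Lambda)$ and $x^i=x(\Lambda^i)$,
\begin{equation}\label{eq:product}
\E\,\Phi_x(n)=\frac{\Phi_{x^1}(n)\,\Phi_{x^2}(n)}{D_{\kappa_N}(n)}.
\end{equation}
In the setting of Theorem~\ref{thm:matrix}, the same identity holds for the conditional expectation, with $\kappa_N=0$, for Lebesgue almost every $(x^1,x^2)$.
\end{Lemma}

\begin{proof}
\emph{Tensor products.} Denote by a bar the finite part of a weight, with $\overline\alpha_j=e_{j+1}-e_j$ and $\overline\alpha_0=e_1-e_N$. If $d(\beta)$ is the coefficient of $\alpha_0$ in $\beta$, then $\operatorname{ht}\beta=\langle\rho,\overline\beta\rangle+Nd(\beta)$. For $\Lambda$ of level $k$ the Weyl--Kac formula reads
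\[
\sum_\beta\dim V(\Lambda)_{\Lambda-\beta}\,e^{\ep\langle n,\overline\Lambda-\overline\beta\rangle-\ep Nd(\beta)}=\frac{A_{\ep(k+N)}(x(\Lambda);n)}{A_{\kappa_N}(\ep\rho;n)},
\]
and the series converges for all $n$ \cite[\S\S10.4, 11.10]{Kac}. Comparing \eqref{eq:A} with \eqref{eq:dual} gives $A_{\kappa_N}(\ep\rho;n)=A_{\kappa_N}(\ep n;\rho)$. By \eqref{eq:Mac},
\[
\chi_\Lambda(n):=\sum_\beta\dim V(\Lambda)_{\Lambda-\beta}\,q^{\operatorname{ht}\beta}e^{\ep\langle n-\rho,\overline\Lambda-\overline\beta\rangle}=\dim_qV(\Lambda)\,\frac{\Phi_{x(\Lambda)}(n)}{D_{\kappa_N}(n)}.
\]
So \eqref{eq:product} is the identity $\chi_{\Lambda^1}\chi_{\Lambda^2}=\sum_\Lambda M_\Lambda q^{\operatorname{ht}(\Lambda^1+\Lambda^2-\Lambda)}\chi_\Lambda$, all of whose terms are nonnegative.

\emph{Connections.} We may assume $\sum n_j=0$. Let $\Prob_n$ be the law of the model with $\rho$ replaced by $n$ in \eqref{eq:X}. Under $\Prob_n$ the process $U(s)e^{-2\pi\ii s\operatorname{diag}(n)/N}$ is a Brownian motion on ${\rm SU}(N)$. The radial part of this motion is a Doob transform of Brownian motion killed at the walls of the alcove \cite{Fre}. Explicitly, the spectrum of $X_a$ has density
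\[
C'_{N,a}\prod_{j<k}\frac{\sin(\pi(x_k-x_j)/a)}{\sin(\pi(n_k-n_j)/N)}\sum_{\varpi,m}\sgn\varpi\,\exp\Big(-\frac N{2a}\Big|\varpi x+am-\frac{an}N\Big|^2\Big),
\]
where $C'_{N,a}$ does not depend on $n$. For $n=\rho$ this is positive on $\W_N(a)$. The ratio of the densities for $n$ and $\rho$ is
\[
L_a(x)=e^{-a(|n|^2-|\rho|^2)/2N}\,\Phi_x(n)/D_0(n).
\]

We claim that the conditional law of $(x^1,x^2)$ given $x$ does not depend on $n$. Put $c=a+b$, $X=X_a+X_b$ and $Y=(bX_a-aX_b)/c$. Then $Y$ is a driftless Brownian motion independent of $X$, and
\[
X_a/a=X/c+Y/a,\qquad X_b/b=X/c-Y/b.
\]
Let $U_1,U_2,U$ solve \eqref{eq:X} for $X_a,X_b,X$, and put $V_i=U_iU^{-1}$ and $\widetilde Y=\int U\,\rd Y\,U^{-1}$. Then
\[
\rd V_1=\frac{2\pi\ii}aV_1\circ\rd\widetilde Y,\qquad\rd V_2=-\frac{2\pi\ii}bV_2\circ\rd\widetilde Y.
\]
Given $X$, the process $\widetilde Y$ has the law of $Y$. Hence $(V_1(1),V_2(1))$ is independent of $X$, and its law is invariant under simultaneous conjugation and does not depend on $n$. Since $U_i(1)=V_i(1)U(1)$, the claim follows.

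For bounded measurable $h$ we can now compute $\E_nh(x^1,x^2)$ in two ways:
\[
\E_\rho\big[h(x^1,x^2)L_c(x)\big]=\E_\rho\big[h(x^1,x^2)L_a(x^1)L_b(x^2)\big].
\]
The exponential factors cancel because $c=a+b$, and \eqref{eq:product} follows.
\end{proof}

\subsection{A criterion for Gaussian limits}

A \emph{configuration of rank $r$} is a signed measure $Z=\sum_{l=1}^r(\delta_{v_l}-\delta_{u_l})$, where the $2r$ points lie in $[-1/2,1/2]$ and are distinct modulo $1$. It is \emph{$\delta$-separated} if their mutual distances in $\R/\Z$ are at least $\delta$. For a signed measure $Z$ we write $\xi(Z):=\int\xi\,\rd Z$ and $\Gamma(Z):=\iint\Gamma\,\rd Z\,\rd Z$.

\begin{Lemma}\label{lem:Gauss}
Let $\xi_N$ be random continuous real functions on $\R/\Z$ with $\xi_N(0)=0$, and let $\Gamma$ be smooth and symmetric on $(\R/\Z)^2$. Assume that, for all $r$ and $\delta$,
\[
\E\,e^{\xi_N(Z)}\to e^{\Gamma(Z)/2}
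\]
uniformly over $\delta$-separated configurations of rank $r$. Then $\limsup_N\sup_u\E\,\xi_N(u)^2<\infty$. Moreover, for continuous $\varphi$ with $\int\varphi=0$, the variable $\int\varphi\,\xi_N$ converges in law to a centered Gaussian with variance $\Gamma(\varphi\,\rd u)$.
\end{Lemma}

\begin{proof}
\emph{Step 1: tightness.} We use $t^2\le e^t+e^{-t}-2$ and $\Gamma(\delta_v-\delta_u)=O(|u-v|^2)$. Two points within distance $\delta$ can both be compared with a third point at distance between $\delta$ and $2\delta$ from each. Hence
\begin{equation}\label{eq:equi}
\limsup_N\sup_{|u-v|\le\delta}\E|\xi_N(u)-\xi_N(v)|^2\le C\delta^2
\end{equation}
for small $\delta$. This gives the first assertion. Along a subsequence of any given subsequence, the values of $\xi_N$ at rational points converge jointly in law to a process $\xi$, which is continuous in $L^2$.

Let $\mathcal Z$ be the group of integer combinations of point masses at rational points with total mass zero. It suffices to prove that $\xi(Z)$ is a centered Gaussian with variance $\Gamma(Z)$ for each $Z\in\mathcal Z$. Indeed, this extends to real combinations by scaling and continuity, and \eqref{eq:equi} lets us approximate $\int\varphi\,\xi_N$ by Riemann sums.

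\emph{Step 2: uniform integrability.} Let $Z\in\mathcal Z$ be a configuration. Take small translates $Z',Z''$ such that the three supports are disjoint. Write $X,X',X''$ for the values of $\xi_N$ on them, and put $Y=X-X'+X''$. By the Cauchy--Schwarz inequality,
\[
\big(\E|e^Y-e^{X''}|\big)^2\le\E e^Y\cdot\E\big[e^{X''}\big(e^{X-X'}+e^{X'-X}-2\big)\big].
\]
The hypothesis applies to every term on the right, and the limit of the right side tends to $0$ with the translations. The same holds with $X$ and $X''$ exchanged. So $\limsup_N\E|e^X-e^{X''}|$ can be made arbitrarily small. Now $e^X\le e^{(X+X'')/2}+|e^X-e^{X''}|$, and the first term is bounded in $L^2$ for large $N$. Hence $e^X$ is uniformly integrable for large $N$, and
\begin{equation}\label{eq:Laplace}
\E\,e^{\xi(Z)}=e^{\Gamma(Z)/2}.
\end{equation}

Approximate an arbitrary $Z\in\mathcal Z$ by configurations $Z_i\in\mathcal Z$, splitting its multiple points. Fatou's lemma gives ``$\le$'' in \eqref{eq:Laplace} on all of $\mathcal Z$. Applied to $2Z_i$, this bounds $e^{\xi(Z_i)}$ in $L^2$. So \eqref{eq:Laplace} holds on $\mathcal Z$, and in particular $\E\,\xi(Z)^2\le2(e^{\Gamma(Z)/2}-1)$ there.

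\emph{Step 3: fractional multiples.} Let $Z\in\mathcal Z$ and let $p\ge1$ be an integer. Write $Z$ as a sum of terms $\delta_v-\delta_u$, and define $Z_i\in\mathcal Z$ by replacing each term with
\[
\sum_{l=0}^{i-1}\big(\delta_{u+(l+1/p)h}-\delta_{u+lh}\big),\qquad h=(v-u)/i.
\]
Then $pZ_i\to Z$ in the dual norm of $C^2$. Hence $\Gamma(pZ_i-Z)\to0$ and $\Gamma(pZ_i)\to\Gamma(Z)$. For every integer $m$ it follows that $\xi(mZ_i)\to(m/p)\xi(Z)$ in $L^2$, with exponentials bounded in $L^2$. Thus $\E e^{t\xi(Z)}=e^{t^2\Gamma(Z)/2}$ for all rational $t$, which identifies the law of $\xi(Z)$.
\end{proof}

\section{Asymptotics of affine characters}\label{sec:asym}

For an odd function $\theta$ with $\theta'(0)=1$ and $w,z\in\C^r$, put
\[
\mathcal C[\theta](w;z):=\frac{\prod_{l<l'}\theta(w_{l'}-w_l)\,\theta(z_l-z_{l'})}{\prod_{l,l'}\theta(w_l-z_{l'})}.
\]
Let $J=(j_1,\dots,j_r)$ be distinct indices. For $y\in\C^N$ let $y^w$ be obtained by replacing each $y_{j_l}$ with $w_l$. Cancelling common factors gives
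\begin{equation}\label{eq:replace}
\prod_{j<k}\frac{\theta(y^w_k-y^w_j)}{\theta(y_k-y_j)}=\mathcal C[\theta](w;y_J)\prod_{l=1}^r\frac{P_y(w_l)}{P_y'(y_{j_l})},\qquad P_y(z):=\prod_{k=1}^N\theta(z-y_k).
\end{equation}
Below, $\oint$ denotes integration upwards along a vertical segment of length $2\pi$ in each variable.

\begin{Proposition}\label{prop:exact}
Let $x\in\W_N(a)$, $P(z):=\prod_k\theta_a(z-x_k)$ and $\mathsf X:=\{x_1,\dots,x_N\}+a\Z$. If $r<N$ and $n$ agrees with $\rho$ outside $J$, then
\[
\Phi_x(n)=\sum_{z\in\mathsf X^r}\oint\mathcal C[\theta_a](w;z)\prod_{l=1}^r\frac{P(w_l)}{P'(z_l)}\,e^{n_{j_l}z_l-\rho_{j_l}w_l}\,\frac{\rd w_l}{2\pi\ii}.
\]
\end{Proposition}

\begin{proof}
The affine Weyl group acts freely on the orbit of $x$. Group the terms $y$ of \eqref{eq:A} according to $z=y_J$. Since $r<N$, every tuple in $\mathsf X^r$ with entries distinct modulo $a$ occurs. Each class is an orbit of the subgroup $\widehat W_J$ of pairs $(\varpi,m)$ in which $\varpi$ fixes $J$ pointwise and $m_J=0$.

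Fix $y$ in a class. In the expansion \eqref{eq:dual} of $A_a(y^w;\rho)$, the coefficient of $w_l$ in each exponent has the form $\rho_k-Nm_k$. The $\rho_k$ are distinct modulo $N$, so this coefficient equals $\rho_{j_l}$ for all $l$ exactly when $(\varpi,m)\in\widehat W_J$. Therefore
\begin{equation}\label{eq:class}
e^{\langle n_J,z\rangle}\oint e^{-\langle\rho_J,w\rangle}A_a(y^w;\rho)\prod_l\frac{\rd w_l}{2\pi\ii}
\end{equation}
is the part of the sum $A_a(y;n)$ indexed by $\widehat W_J$. Changing the base point from $x$ to $y$ multiplies all terms of \eqref{eq:A} by a common factor that does not depend on $n$. So the class contributes \eqref{eq:class} divided by $A_a(y;\rho)$ to $\Phi_x(n)$.

Now apply \eqref{eq:Mac} and \eqref{eq:replace}. By \eqref{eq:quasi}, $P_y$ is a constant multiple of $P$, because the translation from $x$ to $y$ has coordinate sum zero. Finally, $\mathcal C[\theta_a](w;z)$ vanishes for the tuples $z$ that do not occur.
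\end{proof}

Call a configuration $Z$ \emph{admissible} if $Nu_l=\rho_{j_l}$ for some indices $j_l$, and $Nv_l\in\rho_1+\frac12+\Z$. Let $n^Z$ be $\rho$ with each $\rho_{j_l}$ replaced by $Nv_l$. Its entries are distinct modulo $N$. For $\mu\in\cP_a$ put
\[
I_\mu(Z):=\sum_{l=1}^r\int_{u_l}^{v_l}R_\mu,\qquad B_\mu(Z):=\big|\mathcal C[\theta_a](R_\mu(u);R_\mu(v))\big|\prod_{l=1}^r\sqrt{R_\mu'(u_l)R_\mu'(v_l)},
\]
where $R_\mu$ is applied to each coordinate. By Lemma~\ref{lem:H}$(i)$, $B_\mu(Z)$ lies between two positive constants when $r$ and $\delta$ are fixed and $a$ lies in a compact subset of $(0,\infty)$.

\begin{Proposition}\label{prop:asym}
Fix $r$ and $\delta$. The following hold as $N\to\infty$, uniformly over admissible $\delta$-separated $Z$ of rank $r$, with signs depending only on $N$ and the points $u_l,v_l$.
\begin{enumerate}
\item[$(i)$] Uniformly in $x\in\W_N(a)$ and in $a$ on compact subsets of $(0,\infty)$,
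\[
\Phi_x(n^Z)=\pm(\pi N)^{-r}B_{\m[x]}(Z)\,e^{NI_{\m[x]}(Z)}(1+o(1)).
\]
\item[$(ii)$] If $\kappa_N\ge0$ and $\kappa_N\to\kappa\in[0,\infty)$, then
\[
D_{\kappa_N}(n^Z)=\pm(\pi N)^{-r}\big|\mathcal C[T_\kappa](u;v)\big|\,e^{N\kappa_N\sum_l(v_l^2-u_l^2)/2}(1+o(1)).
\]
\end{enumerate}
\end{Proposition}

\begin{proof}
$(i)$ Write $\theta=\theta_a$, $H=H_{\m[x]}$ and $R=R_{\m[x]}$.

\emph{Step 1: reduction to rank one.} For $\Re\eta=a/2$ let
\[
S_\eta(z):=e^{-z/2}\frac{\theta(\eta+z)}{\theta(\eta)\theta(z)}.
\]
By \eqref{eq:quasi}, $S_\eta(z+2\pi\ii)=-S_\eta(z)$ and $|S_\eta(z+a)|=|S_\eta(z)|$. The poles of $S_\eta$ are simple, with residues of modulus $1$. The Frobenius determinant formula \cite{Fro} gives
\[
\det\big[S_\eta(w_l-z_{l'})\big]_{l,l'=1}^r=e^{-h/2}\frac{\theta(\eta+h)}{\theta(\eta)}\,\mathcal C[\theta](w;z),\qquad h=\sum_l(w_l-z_l).
\]
By the triple product identity, the coefficient of $e^{z/2}$ in the Fourier series of $\theta$ is $c_a=\prod_{m\ge1}(1-e^{-ma})^{-3}$. Hence
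\begin{equation}\label{eq:mixture}
\mathcal C[\theta](w;z)=\oint\det\big[S_\eta(w_l-z_{l'})\big]\,\Omega(\rd\eta),\qquad\Omega(\rd\eta):=\frac{e^{-\eta/2}\theta(\eta)}{2\pi\ii\,c_a}\,\rd\eta.
\end{equation}
Proposition~\ref{prop:exact} now becomes
\begin{gather}
\Phi_x(n^Z)=\oint\det\big[K_\eta(u_l,v_{l'})\big]\,\Omega(\rd\eta),\label{eq:detK}\\
K_\eta(u,v):=\sum_{z\in\mathsf X}\oint S_\eta(w-z)\frac{P(w)}{P'(z)}e^{N(vz-uw)}\frac{\rd w}{2\pi\ii}.\nonumber
\end{gather}
The sums converge absolutely, since $|P'(z)|$ grows like $e^{Nz^2/2a}$ on $\mathsf X$. Each integrand in $K_\eta$ is entire and $2\pi\ii$-periodic in $w$. So we may take $\Re w=w_0:=R(u)$. We also put $t_0:=R(v)$.

\emph{Step 2: an integral formula.} Define $\mathcal U$ on $\St$ by $e^{N\mathcal U(w)}=\ii^{-N}P(w+\pi\ii)$, with $\mathcal U$ real on $\R$. Then $\mathcal U'=H$. Differentiating in $v$ shows that
\begin{equation}\label{eq:Legendre}
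[\mathcal U(w_0)-uw_0]-[\mathcal U(t_0)-vt_0]=\int_u^vR.
\end{equation}
Fix $w$ with $0<|\Im w|<\pi$, and apply the residue theorem in the strip $|\Im z|<\pi$ to
\[
F(z):=S_\eta(w-z)e^{Nvz}/P(z).
\]
The poles are $\mathsf X$ and $w+a\Z$, and away from them $F$ has Gaussian decay. The condition on $Nv$ gives $F(t-\pi\ii)=-F(t+\pi\ii)$. So the sum of all residues is $(\ii/\pi)\int_\R F(t+\pi\ii)\,\rd t$.

Multiply by $P(w)e^{-Nuw}$ and integrate in $w$. In the integral term we use periodicity to write $w=w_0+\pi\ii+\ii s$. This gives
\begin{equation}\label{eq:K}
K_\eta(u,v)=\frac{\ii e^{\pi\ii N(v-u)}}{2\pi^2}\int_{-\pi}^\pi\!\int_\R S_\eta(w_0+\ii s-t)\,\frac{e^{N[\mathcal U(w_0+\ii s)-u(w_0+\ii s)]}}{e^{N[\mathcal U(t)-vt]}}\,\rd t\,\rd s+\mathcal E,
\end{equation}
where $\mathcal E$ comes from the poles $w+a\Z$. The double integral converges absolutely, since simple poles are locally integrable in the plane. By \eqref{eq:quasi}, $|P(w)/P(w+ma)|$ depends only on $\Re w$. Therefore
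\[
|\mathcal E|\le\sum_{m\in\Z}\frac{e^{N[\mathcal U(w_0)-uw_0]}}{e^{N[\mathcal U(w_0+ma)-v(w_0+ma)]}}.
\]

\emph{Step 3: Laplace's method.} Since $\mathcal U''=H'\ge C^{-1}$ on $\R$,
\begin{equation}\label{eq:tbound}
\mathcal U(t)-vt\ge\mathcal U(t_0)-vt_0+(t-t_0)^2/2C.
\end{equation}
The product formula for $\theta$ and \eqref{eq:Poisson} give
\begin{equation}\label{eq:sbound}
\big|e^{N[\mathcal U(w_0+\ii s)-\mathcal U(w_0)]}\big|^2=\prod_{y\in\mathsf X}\Big(1-4\ell(w_0-y)\sin^2\frac s2\Big)\le e^{-4NH'(w_0)\sin^2(s/2)}.
\end{equation}
The points $w_0+ma=R(u+m)$ are at distance at least $\delta/C$ from $t_0$. By \eqref{eq:Legendre} and \eqref{eq:tbound}, $\mathcal E$ is exponentially small compared with $e^{N\int_u^vR}$. For the same reason, $S_\eta(w_0+\ii s-t)$ and its derivatives are uniformly bounded in a disc of fixed radius around $(s,t)=(0,t_0)$.

The function $|S_\eta|$ is doubly periodic and locally integrable. So \eqref{eq:tbound} and \eqref{eq:sbound} show that the region outside this disc also contributes an exponentially small relative amount. At the center of the disc both exponents in \eqref{eq:K} have a critical point, and their third derivatives are uniformly bounded in the disc by Lemma~\ref{lem:H}$(i)$. Laplace's method gives, uniformly in all the parameters,
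\[
K_\eta(u,v)=\frac{\ii e^{\pi\ii N(v-u)}}{\pi N}\sqrt{R'(u)R'(v)}\;e^{N\int_u^vR}\,\big(S_\eta(R(u)-R(v))+o(1)\big).
\]
The prefactor is a function of $u$ times a function of $v$, and $\ii e^{\pi\ii N(v-u)}=\pm1$. Take the prefactors out of the determinant in \eqref{eq:detK}. By \eqref{eq:mixture}, what remains is $\mathcal C[\theta](R(u);R(v))+o(1)$. This main term is bounded away from zero and has the sign of $\mathcal C[T_0](u;v)$, which proves $(i)$.

$(ii)$ Jacobi's imaginary transformation gives $T_\kappa(u)=e^{\kappa u^2/2}s_\kappa(u)$, where
\[
s_\kappa(u):=\frac{\sin\pi u}\pi\prod_{m\ge1}\frac{(1-p^me^{2\pi\ii u})(1-p^me^{-2\pi\ii u})}{(1-p^m)^2},\qquad p=e^{-4\pi^2/\kappa},
\]
and $p=0$ for $\kappa=0$. In particular, $T_{\kappa_N}\to T_\kappa$ locally uniformly. Multiplying over the $N$-th roots of unity gives
\[
\prod_kT_{\kappa_N}(z-\rho_k/N)=\mathrm{const}\cdot e^{N\kappa_Nz^2/2}\,s_{\kappa_N/N}(Nz-\rho_1).
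\]
At integers $|s'_{\kappa_N/N}|=1$, and at half-integers $|s_{\kappa_N/N}|\to1/\pi$. Now apply \eqref{eq:replace} with $\theta=T_{\kappa_N}$, $y=\rho/N$ and $w=v$.
\end{proof}

Since $(i)$ is uniform over the whole alcove, it can be applied inside an expectation.

\begin{Proposition}\label{prop:criterion}
Let $x,c_N,\sigma_N,\sigma,\Gamma$ be data as in Definition~\ref{def:limit}. Assume that, for all $r$ and $\delta$,
\begin{equation}\label{eq:hyp}
\big|\E\,\Phi_x(n^Z)\big|=(\pi N)^{-r}B_\sigma(Z)\,e^{NI_{\sigma_N}(Z)+\Gamma(Z)/2}(1+o(1))
\end{equation}
uniformly over admissible $\delta$-separated $Z$ of rank $r$. Then $x$ has limit shape $\sigma$ and Gaussian fluctuations $(\sigma_N,\Gamma)$.
\end{Proposition}

\begin{proof}
Put $\Delta_N:=R_{\m[x]}-R_{\sigma_N}$ and $\xi_N(u):=N\int_0^u\Delta_N$. By Lemma~\ref{lem:H}$(i)$, $\Delta_N$ is $1$-periodic with average zero, and $\Delta_N,\Delta_N',\Delta_N''$ are bounded by a deterministic constant. In particular $\xi_N$ is periodic. The sign in Proposition~\ref{prop:asym}$(i)$ does not depend on $x$, so \eqref{eq:hyp} becomes
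\begin{equation}\label{eq:expmom}
\E\big[B_{\m[x]}(Z)\,e^{\xi_N(Z)}\big]=B_\sigma(Z)\,e^{\Gamma(Z)/2}(1+o(1)).
\end{equation}
Consequently $\E e^{\xi_N(Z)}\le C(r,\delta)$ for large $N$.

\emph{Proof of} (a). Given $\gamma>0$, divide $[-1/2,1/2]$ into $M\ge2$ equal intervals, so short that $\Delta_N$ varies by at most $\gamma/2$ on each. If $\sup|\Delta_N|\ge\gamma$, then on one of them $\Delta_N\ge\gamma/2$ throughout, or $\Delta_N\le-\gamma/2$ throughout.

For each interval choose an admissible $Z$ of rank $r$, with the $u_l$ in its first third and the $v_l$ in its last third. For large $N$ it can be taken $\delta$-separated with $\delta=\delta(r,M)$. Choose a second one with the two thirds exchanged. On the event $\sup|\Delta_N|\ge\gamma$, one of these $2M$ configurations has $\xi_N(Z)\ge rN\gamma/(6M)$. By Markov's inequality,
\[
\Prob(\sup|\Delta_N|\ge\gamma)\le2M\,C(r,\delta)\,e^{-rN\gamma/(6M)}.
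\]
Since $r$ is arbitrary, $N^{-1}\log\Prob(\sup|\Delta_N|\ge\gamma)\to-\infty$. Lemma~\ref{lem:H}$(iii)$ gives (a).

\emph{Proof of} (b). The last limit remains valid with $\gamma=\gamma_N$ tending to $0$ slowly enough. Since $|\xi_N(Z)|\le CrN$, the event $\sup|\Delta_N|\ge\gamma_N$ contributes $o(1)$ to $\E e^{\xi_N(Z)}$ and to \eqref{eq:expmom}. On the complementary event, $R_{\m[x]}\to R_\sigma$ uniformly on $[-1/2,1/2]$. The first derivatives converge as well, because the second derivatives are bounded. So $B_{\m[x]}(Z)/B_\sigma(Z)\to1$ uniformly on this event.

On the same event, moving the points of $Z$ by $O(1/N)$ changes $\xi_N(Z)$ by $O(\gamma_N)$. Thus admissibility can be dropped, and $\xi_N$ satisfies the hypothesis of Lemma~\ref{lem:Gauss}.

By Lemma~\ref{lem:H}$(iv)$ and Taylor's formula, the variable in (b) equals
\[
\int_0^1g_N\,\xi_N'\,\rd u+O\big(N^{-1}\|\xi_N'\|_2^2\big),\qquad g_N:=(f^\sharp_{c_N})'\circ R_{\sigma_N}.
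\]
H\"older's inequality for the Fourier coefficients gives
\[
\|\xi_N'\|_2^2\le\|\xi_N\|_2^{4/3}\|\xi_N'''\|_2^{2/3}\le CN^{2/3}\|\xi_N\|_2^{4/3}.
\]
By Lemma~\ref{lem:Gauss} the variables $\|\xi_N\|_2$ are tight, so the error term tends to $0$ in probability. For real $w$ we have $(f_c^\sharp)'(w)=\pi^{-1}\Im f((w+\pi\ii)/c)$. Hence the periodic functions $g_N$ converge to $g$ in $C^1$. The main term is therefore $-\int g'\xi_N$, up to an error that tends to $0$ in probability. Lemma~\ref{lem:Gauss} gives a Gaussian limit with variance $\iint g'(u)g'(v)\Gamma(u,v)\,\rd u\,\rd v$, and integration by parts gives (b).
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:conv}}

Fix $w\in\St^+$. On the closed strip $0\le\Im\omega\le\Im w$ consider
\[
\widetilde\omega:=w-\omega+\kappa H_\mu(\omega),\qquad h_w(\omega):=H_\mu(\omega)-H_\nu(\widetilde\omega).
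\]
By Lemma~\ref{lem:H}$(ii)$ we have $0\le\Im\widetilde\omega\le\Im w$, so $h_w$ is holomorphic on this strip.

On the lower edge, $H_\mu(\omega)$ is real and $\Im\widetilde\omega=\Im w$, so $\Im h_w<0$. On the upper edge, $\Im H_\mu(\omega)>0$ and $\Im\widetilde\omega=\kappa\Im H_\mu(\omega)$. If $\kappa=0$, then $H_\nu(\widetilde\omega)$ is real. If $\kappa>0$, then $\Im H_\nu(\widetilde\omega)<\Im\widetilde\omega/\kappa=\Im H_\mu(\omega)$. In both cases $\Im h_w>0$. Finally, $h_w(\omega)=c\omega/(ab)+O(1)$ as $\Re\omega\to\pm\infty$.

Thus $h_w$ winds once around $0$ along the boundary of a long rectangle. It therefore has exactly one zero $\omega_1(w)$ in the strip, and this zero is simple and interior. By the implicit function theorem, $\omega_1$ is holomorphic on $\St^+$.

We next continue $\omega_1$ across $\R$. Since $R_\nu'>\kappa$, the right side of \eqref{eq:R} has a real analytic increasing inverse $H$, with $H(w+c)=H(w)+1$. For real $w$, the point $\omega^0(w):=R_\mu(H(w))$ solves $h_w(\omega^0(w))=0$, and
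\[
(\omega^0)'=\frac{R_\mu'}{R_\mu'+R_\nu'-\kappa}\circ H\in(0,1).
\]
So, for small $\Im w>0$, the analytic continuation of $\omega^0$ is a zero of $h_w$ in the strip. It must equal $\omega_1(w)$. By reflection, $\omega_1$ extends to a holomorphic map $\St\to\St$.

The function $H_\mu\circ\omega_1$ then extends $H$ to $\St$. On $\St^+$ it satisfies $\Im H>0$ and $\kappa\Im H\le\Im\omega_1\le\Im w$. By Lemma~\ref{lem:H}$(ii)$, $H=H_\sigma$ for a unique $\sigma\in\cP_{c,\kappa}$. This proves $(i)$. Part $(ii)$ follows with $\omega_2(w):=w-\omega_1(w)+\kappa H(w)$.\qed

\subsection{Proofs of Theorems \ref{thm:tensor} and \ref{thm:matrix}}

In Theorem~\ref{thm:tensor} write $x^i=x(\Lambda^i)$. All gaps of $x^i$, including the cyclic one, are at least $\ep$. Hence $\mu_N\in\cP_{\ep(k_1+N),\kappa_N}$ and $\nu_N\in\cP_{\ep(k_2+N),\kappa_N}$. Since $\ep=O(1/N)$, these measures converge to $\mu\in\cP_{a,\kappa}$ and $\nu\in\cP_{b,\kappa}$. So $\sigma_N:=\mu_N\boxdot_{\kappa_N}\nu_N$ is defined for large $N$, with period $c_N=\ep(k_1+k_2+N)$. By Lemma~\ref{lem:H}$(i)$ and $(iii)$, it has mean zero and converges to $\sigma:=\mu\boxdot_\kappa\nu$.

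Symmetric averaging over an interval of length $\ep$ changes $H$, and hence $R$, by $O(\ep^2)=O(N^{-2})$. Thus \eqref{eq:R} gives
\[
I_{\m[x^1]}(Z)+I_{\m[x^2]}(Z)-\frac{\kappa_N}2\sum_l(v_l^2-u_l^2)=I_{\sigma_N}(Z)+O(N^{-2}).
\]
On the diagonal, \eqref{eq:Gamma} equals $\log(R_\mu'R_\nu'/R_\sigma')$. Separating the diagonal and off-diagonal terms of $\Gamma^\kappa_{\mu,\nu}(Z)$ therefore gives
\[
\frac{B_\mu(Z)B_\nu(Z)}{|\mathcal C[T_\kappa](u;v)|}=B_\sigma(Z)\,e^{\Gamma^\kappa_{\mu,\nu}(Z)/2}.
\]
By Lemma~\ref{lem:H}, $B_{\m[x^1]}\to B_\mu$ and $B_{\m[x^2]}\to B_\nu$ uniformly on $\delta$-separated configurations of rank $r$. Insert Proposition~\ref{prop:asym} into the right side of \eqref{eq:product}. The last two displays give \eqref{eq:hyp}, and Proposition~\ref{prop:criterion} proves Theorem~\ref{thm:tensor}.

For Theorem~\ref{thm:matrix}, note that there are only finitely many admissible $Z$ for each $N$. So \eqref{eq:product} holds for all the $n^Z$ outside one null set. The same argument then applies with $\kappa_N=0$, $\mu_N=\m[x^1]$ and $\nu_N=\m[x^2]$.\qed

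\subsection{Proof of Proposition \ref{prop:Dyson}}

Let $y_j(t)=x_j(0)+(B_j(t)-\overline B(t))/\sqrt N$, and let $\tau$ be the first time at which $y(t)\notin\W_N(a+t)$. For $\sum n_j=0$ put
\[
\mathcal M_t(n):=e^{-(a+t)|n|^2/2N}A_{a+t}(y(t);n).
\]
By \eqref{eq:dual} this is an $L^1$-convergent sum of exponential martingales, so it is a martingale. It vanishes at time $\tau$, because each wall is fixed by a reflection of the affine Weyl group.

Change the measure by the nonnegative martingale $\mathcal M_{t\wedge\tau}(\rho)/\mathcal M_0(\rho)$. Under the new measure $\tau>t$ almost surely, and $y$ solves \eqref{eq:SDE} by \eqref{eq:Mac} and Girsanov's theorem. The solution is unique, since the coefficients are smooth inside the alcove. Optional stopping for $\mathcal M(n)$ gives
\[
\E\,\Phi_{x(t)}(n)=\Phi_{x(0)}(n)\,e^{t(|n|^2-|\rho|^2)/2N}.
\]
When $n$ is $n^Z$ minus its average, the exponent equals
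\[
\frac{Nt}2\sum_l(v_l^2-u_l^2)-\frac t2\Big(\sum_l(v_l-u_l)\Big)^2=NI_{\lambda_t}(Z)+\frac t4\iint(u-v)^2\,\rd Z(u)\,\rd Z(v).
\]
The function $\Gamma_t$ is smooth, and it is periodic by \eqref{eq:quasi} and $R_{\mu_t}(u)=R_\mu(u)+tu$. Proposition~\ref{prop:asym}$(i)$ now gives \eqref{eq:hyp} with $\Gamma=\Gamma_t$, and Proposition~\ref{prop:criterion} applies.

Since $H_{\lambda_t}(w)=w/t$, Theorem~\ref{thm:conv}$(ii)$ gives $\omega_1(w)=w-tH_{\mu_t}(w)$. This is the functional equation. The point $\omega_1$ is a simple root of $\omega+tH_\mu(\omega)=w$, so it is smooth in $t$. Implicit differentiation gives $\partial_t\omega_1=-H_\mu(\omega_1)\,\partial_w\omega_1$, and hence the Burgers equation.\qed

\subsection{Proof of Proposition \ref{prop:ex}}

$(i)$ By \eqref{eq:R}, $H_\sigma(w)=H_{\delta_0}(w/2)$, which is holomorphic for $|\Im w|<2\pi$. By \eqref{eq:inversion}, $\rd F_\sigma$ has density $\pi^{-1}\Im H_{\delta_0}(y/2+\pi\ii/2)$, and \eqref{eq:Poisson} evaluates it. Since $H_\sigma$ is odd, so is $F_\sigma$. Hence $F_\sigma(\pm a)=\pm1/2$, and the support is $[-a,a]$.

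$(ii)$ Let $\Psi$ and $\mathcal S$ denote the moment generating function and the $S$-transform of a measure on $(0,\infty)$. Thus $\mathcal S(z)=\frac{1+z}z\Psi^{\langle-1\rangle}(z)$ on $(-1,0)$, and $\mathcal S$ is multiplicative under $\boxtimes$ \cite{BV}. For any probability measure $\mu$ on $\R$ put
\[
H_\mu^\infty(w):=\frac12\int\tanh\frac{w-x}2\,\mu(\rd x)=\frac12+\Psi_{\exp_*\mu}(-e^{-w}).
\]
Its inverse is
\[
R_\mu^\infty\big(z+\tfrac12\big)=-\log\mathcal S_{\exp_*\mu}(z)+\log\frac{1+z}{-z},\qquad-1<z<0.
\]
We have $\Psi_{\mathrm b}(-t)=-\sqrt t/(1+\sqrt t)$, so $\mathcal S_{\mathrm b}(z)=-z/(1+z)$. If $\exp_*\sigma_\infty$ denotes the claimed limit, it follows that $R^\infty_{\sigma_\infty}=R^\infty_\mu+R^\infty_\nu$.

As $a,b\to\infty$, we have $H_\mu\to H_\mu^\infty$ and $H_\nu\to H_\nu^\infty$ on $\R$. By monotonicity, $\sigma=\mu\boxdot_0\nu$ satisfies $R_\sigma\to R^\infty_{\sigma_\infty}$ on $(-1/2,1/2)$, and so $\ell*F_\sigma=H_\sigma\to H^\infty_{\sigma_\infty}$ on $\R$. Also $|F_\sigma(y)-F_\sigma(0)|\le1+|y|/(a+b)$, so $F_\sigma(0)$ stays bounded. By dominated convergence, every Helly limit $F$ of $F_\sigma$ is bounded and satisfies $\ell*F=H^\infty_{\sigma_\infty}$. Since $\widehat\ell\ne0$, $F+\frac12$ is the distribution function of $\sigma_\infty$. The distribution function of $\sigma$ is $F_\sigma+\frac12$ truncated to $[0,1]$, so $\sigma\to\sigma_\infty$.\qed

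\section{Concluding remarks}\label{sec:end}

$1.$ We have treated type A only. Macdonald's identities also give product formulas for the other classical affine root systems. These should lead to elliptic versions of the chiral and Wishart equations of \cite{EKS}.

$2.$ The principal grading enters through \eqref{eq:Mac}. If the components are weighted by the homogeneous grading, as in conformal field theory, the normalizing factor is no longer a product. Our proof does not cover that case.

$3.$ We have constructed a convolution and a random matrix model for it, but not a notion of independence. Is there a rule for the mixed moments of two operators in a suitable algebra that produces $\boxdot_0$, as freeness produces $\boxplus$? Theorem~\ref{thm:matrix} suggests looking at the joint limit of the two conditioned connections.

\end{document}
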